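# Linear Label Ranking with Bounded Noise: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear sorting function ranks $k$ labels by the coordinates of $W^\star x$, where $x\in\mathbb R^d$ is a feature vector. Fotakis, Kalavasis, Kontonis and Tzamos proved that, for Gaussian features and bounded noise, such functions can be learned properly in polynomial time. Their algorithm uses $\widetilde O(d\log(k)/\epsilon)$ samples for Kendall's Tau distance and $\widetilde O(dkr/\epsilon)$ samples for top-$r$ disagreement. We give a short proof of both theorems. It uses only elementary probability and the polynomial-time solvability of linear programs, and it does not assume a learner for noisy halfspaces. We learn each pairwise direction by an averaging step that shrinks an error bound by a fixed factor. One explicit linear program then assembles the directions into a matrix, with no analysis of conditioning. The top-$r$ guarantee follows by integrating over a single Gaussian coordinate.

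## 1 Introduction

### 1.1 Background and Motivation

In label ranking, a learner sees feature vectors together with rankings of $k\ge2$ labels, and must predict the ranking of a new feature vector. Fotakis, Kalavasis, Kontonis and Tzamos [FKKT22] gave the first efficient algorithms with guarantees for the linear version of this problem under noise. Our aim is to prove their results from first principles.

**Linear Sorting Functions (LSFs).** A matrix $W\in\mathbb R^{k\times d}$ with rows $W_1,\dots,W_k$ gives label $i$ the score $W_i\cdot x$. The ranking $\sigma_W(x)$ lists the labels by decreasing score, with ties resolved in favor of the smaller index. A learner is *proper* if its output has the form $\sigma_W$.

**Noisy Ranking Distributions.** The noise may depend on $x$ and may be correlated across pairs of labels. Only its effect on each single pair is restricted.

**Definition 1** (Noisy Linear Label Ranking Distribution [FKKT22]). *Let $\eta\in[0,1/2)$. A distribution $\mathcal D$ of examples $(x,\pi)$ is $\eta$-noisy with ground truth $W^\star$ if $x$ is standard normal in $\mathbb R^d$ and, for every $x$ and every $i\ne j$, the conditional probability that $\pi$ and $\sigma_{W^\star}(x)$ order $i,j$ differently is at most $\eta$.*

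As in [FKKT22], the bound $\eta$ is given to the learner. We write $\beta=1-2\eta$ throughout.

### 1.2 Our Results

**Learning in Kendall's Tau Distance.** Let $\Delta_{\rm KT}$ denote the fraction of the $\binom k2$ pairs that two rankings order differently.

**Theorem 1** (Learning LSFs in KT Distance). *Let $\epsilon,\delta\in(0,1)$ and let $\mathcal D$ be $\eta$-noisy with ground truth $W^\star$. From*
$$N=O\Big(\frac{d}{\epsilon\beta^6}\log\frac{dk}{\epsilon\beta\delta}\Big)$$
*samples, one can compute in time $\mathrm{poly}(N,k)$ a matrix $W\in\mathbb R^{k\times d}$ that, with probability at least $1-\delta$, satisfies*
$$\mathbf E_{x\sim\mathcal N_d}\big[\Delta_{\rm KT}(\sigma_W(x),\sigma_{W^\star}(x))\big]\le\epsilon .$$

**Learning in top-$r$ Disagreement.** Let $\Delta_{{\rm top}\text{-}r}$ be $0$ if two rankings agree in each of their first $r$ positions, and $1$ otherwise.

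**Theorem 2** (Learning LSFs in top-$r$ Disagreement). *In the same setting, let $r\in[k]$. From*
$$N=O\Big(\frac{dkr\sqrt{\log k}}{\epsilon\beta^6}\log\frac{dk}{\epsilon\beta\delta}\Big)$$
*samples, one can compute in time $\mathrm{poly}(N)$ a matrix $W\in\mathbb R^{k\times d}$ that, with probability at least $1-\delta$, satisfies*
$$\mathbf E_{x\sim\mathcal N_d}\big[\Delta_{{\rm top}\text{-}r}(\sigma_W(x),\sigma_{W^\star}(x))\big]\le\epsilon .$$

These are Theorems 1 and 2 of [FKKT22], with the logarithms written out. Our contribution is the proof. Sections 3 and 4 treat a matrix $W^\star$ with distinct rows and give $\beta^5$ in place of $\beta^6$. Appendix A uses the spare factor to detect equal rows.

### 1.3 Our Techniques

We keep the outline of [FKKT22]: estimate the direction of every difference $W_i^\star-W_j^\star$, and then find a matrix $W$ with small
$$d_{\rm angle}(W,W^\star)=\max_{i\ne j}\theta(W_i-W_j,\,W_i^\star-W_j^\star).$$
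We replace each of the three substantial arguments within that outline.

**Learning in Kendall's Tau distance.** For the directions, [FKKT22] invoke the halfspace learner of [ZSA20]. That learner rests on regret bounds for mirror descent, an online-to-batch conversion and a two-stage initialization. We instead average a batch of examples near the current hyperplane and take one step. The batch is large enough that, with high probability, every step shrinks the error bound. The analysis then consists of expanding a square.

For the matrix, [FKKT22] run the ellipsoid method on a second-order cone program, so they must show that its feasible region contains a ball that is not too small. They do this through an auxiliary noiseless learning problem, using a cover of the sphere, anti-concentration, a VC bound and bit-size estimates. We observe that a constant-factor loss in the angles is harmless, and that at this price each cone can be described by $O(d^2)$ linear inequalities. Linear feasibility requires no volume bound, so this whole part of the proof disappears.

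**Learning in top-$r$ Disagreement.** The second theorem needs the following estimate, which is Lemma 1 of [FKKT22] with an explicit constant.

**Lemma 1** (Top-$r$ Disagreement from Angles). *If $W$ and $W^\star$ each have distinct rows, then*
$$\mathbf E_{x\sim\mathcal N_d}\big[\Delta_{{\rm top}\text{-}r}(\sigma_W(x),\sigma_{W^\star}(x))\big]\le 6kr\sqrt{\ln k}\;d_{\rm angle}(W,W^\star).$$

The original argument rotates one face of a decision region at a time, differentiates the Gaussian measure, and sums surface areas with an entropy inequality. We compare the two matrices directly. A disagreement forces one Gaussian coordinate into a short interval determined by the other coordinates, and we bound the probability of that event.

### 1.4 Related Work

**Robust Supervised Learning.** Sampling near the current hyperplane is the localization idea of margin-based active learning [BBZ07]. Perceptron-type versions for bounded noise appear in [YZ17, ZSA20, ZL21]. From [ZSA20] we take the averaging start and the choice of band width and step size proportional to $\beta$ times the current error. Claim 1 below is a Gaussian form of their correlation inequality. Our update direction is, up to scaling, the gradient of a ramp loss as in [DKTZ20]. Better dependence on $\beta$ is known for small $\epsilon$ [ZSA20], and we claim no new rate for halfspaces.

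**Label Ranking.** Linear sorting functions go back to [HRZ03], and reductions to pairwise classification are standard [HFCB08]. We know of no proof of Theorems 1 and 2 other than that of [FKKT22]. Recently, [DIM26] gave improper pairwise learners for agnostic multiclass classification under Gaussian marginals. They also show that prescribed pairwise directions can force exponentially large weights, which explains why conditioning is a concern for proper learners.

**Convex Programming and Anti-concentration.** Small linear descriptions of approximate second-order cones originate in [BN01]. We use the coordinatewise formulation of [VDHL17]. Scale variables bounded below by $1$ are used to prevent collapsed solutions when camera locations are recovered from pairwise directions [OS15]. The monotonicity property in Section 4 appears for Gaussian maxima in [CCK15] and for order statistics in [Koz21, Lemma 1]. It also underlies the surface-area estimate in [FKKT22, Lemma 18]. We apply it to the disagreement event itself. All the forms of these ideas that we need are proved below.

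## 2 Notation and Preliminaries

**General Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\theta(\cdot,\cdot)$ for the angle, and $\mathcal N_d$ for the standard normal distribution. Arithmetic on the real-valued samples, including square roots, has unit cost. The linear program will have rational data.

We use two facts of plane geometry. First, for nonzero $u,v$, the signs of $u\cdot x$ and $v\cdot x$ differ with probability $\theta(u,v)/\pi$ under $\mathcal N_d$. Second,
$$\|u\|=1,\quad \|v-u\|\le c<1\quad\Longrightarrow\quad v\neq0\ \text{ and }\ \theta(u,v)\le\arcsin c\le \pi c/2. \tag{1}$$

Apart from Chernoff–Hoeffding bounds, the only theorem we import is the following.

**Fact 1** ([Kha79]; see [Sch86, Chapter 13]). *Given a system of linear inequalities with rational coefficients, one can find a rational solution, or decide that no real solution exists, in time polynomial in the bit length of the system.*

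**Rankings.** Until Appendix A, the rows of $W^\star$ are distinct. Put
$$u_{ij}=\frac{W_i^\star-W_j^\star}{\|W_i^\star-W_j^\star\|}.$$
Let $y_{ij}=1$ if the observed ranking places $i$ above $j$, and $y_{ij}=-1$ otherwise. By Definition 1, the pair $(y,u)=(y_{ij},u_{ij})$ satisfies
$$x\sim\mathcal N_d,\qquad \mathbf E[y\mid x]\,\mathrm{sgn}(u\cdot x)\ge\beta\quad\text{almost surely}. \tag{2}$$

## 3 Learning in KT distance: Theorem 1

### 3.1 Learning One Direction

**Lemma 2** (Halfspaces with Bounded Noise). *Let $u$ be a unit vector and let $y\in\{\pm1\}$ satisfy (2). For $\alpha\in(0,1/2)$ and $\delta\in(0,1)$, Algorithm 1 uses $O\big(\frac d{\alpha\beta^5}\log\frac d{\alpha\beta\delta}\big)$ samples and time polynomial in that number. With probability at least $1-\delta$, its output is within distance $\alpha$ of $u$.*

Set $\kappa=\beta/8$ and $\rho_t=\sqrt2\,(1-\kappa^2)^t$. Let $T=O(\kappa^{-2}\log(1/\alpha))$ be the first index with $\rho_T\le\alpha$, and let
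$$m=\big\lceil 8d\kappa^{-2}\ln\big(4d(T+1)/\delta\big)\big\rceil .$$
For the current unit vector $w$, write $x^\perp=x-(w\cdot x)w$.

---
**Algorithm 1** `Direction`$(\alpha,\delta)$

1. Let $w$ be the average of $yx$ over $m$ examples, normalized to unit length.
2. For $t=0,\dots,T-1$, with $b=\kappa\rho_t$:
   - Draw $\lceil4m/b\rceil$ fresh examples and keep the first $m$ with $|w\cdot x|\le b$.
   - Let $\hat g$ be the average of $yx^\perp$ over the kept examples.
   - Replace $w$ by $(w+b\hat g)/\|w+b\hat g\|$.
3. Return $w$.

If the first average is zero, or a round keeps fewer than $m$ examples, return a fixed unit vector.

---

**Step 1: The Expected Step Points Toward the Target.** For a unit vector $w$ and $b>0$, let
$$g=\mathbf E\big[\,yx^\perp\ \big|\ |w\cdot x|\le b\,\big].$$
Since $x^\perp$ is independent of $w\cdot x$, the conditioning does not change its law. Hence $g\cdot q\le\mathbf E|q\cdot x^\perp|\le1$ for every unit vector $q$, so $\|g\|\le1$.

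**Claim 1.** *If $D=\|w-u\|\le\sqrt2$, then $g\cdot u\ge4\kappa D-b$.*

*Proof.* We have $u\cdot x=u\cdot x^\perp+(u\cdot w)(w\cdot x)$. So for $|w\cdot x|\le b$, condition (2) gives
$$\mathbf E[y\,(u\cdot x^\perp)\mid x]\ge\beta|u\cdot x|-b .$$
Given $w\cdot x$, the variable $u\cdot x$ is a constant $c$ plus the centered Gaussian $Z=u\cdot x^\perp$. Since $u\cdot w=1-D^2/2\ge0$, the variance of $Z$ is $1-(u\cdot w)^2\ge D^2/2$. By symmetry,
$$\mathbf E|c+Z|=\tfrac12\mathbf E\big[|c+Z|+|c-Z|\big]\ge\mathbf E|Z|\ge D/\sqrt\pi\ge D/2 .$$
Thus $g\cdot u\ge\beta D/2-b$. $\square$

**Step 2: One Step Shrinks the Error Bound.**

**Claim 2.** *Suppose that $\|w-u\|\le\rho\le\sqrt2$, $b=\kappa\rho$ and $\|\hat g-g\|\le\kappa$. Then the updated vector $w'$ satisfies $\|w'-u\|\le(1-\kappa^2)\rho$.*

*Proof.* Let $D=\|w-u\|$. Both $g$ and $\hat g$ are orthogonal to $w$, so Claim 1 gives
$$\hat g\cdot u=g\cdot u+(\hat g-g)\cdot(u-w)\ge3\kappa D-b .$$
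Also $\|\hat g\|^2\le(1+\kappa)^2\le2$. As $\|w+b\hat g\|\ge1$, normalization projects this vector onto the unit ball, which cannot increase its distance to $u$. Therefore
$$\|w'-u\|^2\le D^2-2b\,\hat g\cdot u+b^2\|\hat g\|^2\le D^2-6\kappa^2\rho D+4\kappa^2\rho^2 .$$
The right side is convex in $D\in[0,\rho]$. Its endpoint values are $4\kappa^2\rho^2$ and $(1-2\kappa^2)\rho^2$, and both are at most $(1-\kappa^2)^2\rho^2$. $\square$

**Step 3: Sampling.**

*Proof of Lemma 2.* Fix a round and condition on the earlier ones. As $b\le1/4$, the band $|w\cdot x|\le b$ has probability at least $b/2$. It therefore receives at least $2m$ examples in expectation, and fewer than $m$ with probability at most $e^{-m/4}\le\delta/(2(T+1))$. When it receives enough, the kept examples are independent draws from the conditional distribution.

Let $\xi$ be a coordinate of $yx^\perp$ under this distribution. If $\zeta$ is an independent uniform sign, then $\zeta\xi$ is a centered Gaussian of variance at most $1$. With $\xi'$ an independent copy of $\xi$, convexity gives
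$$\mathbf E e^{\lambda(\xi-\mathbf E\xi)}\le\mathbf Ee^{\lambda\zeta(\xi-\xi')}\le\mathbf Ee^{2\lambda\zeta\xi}\le e^{2\lambda^2}\qquad(\lambda\in\mathbb R).$$
The Chernoff bound with tolerance $\kappa/\sqrt d$ in each coordinate now yields
$$\Pr[\|\hat g-g\|>\kappa]\le2d\,e^{-m\kappa^2/(8d)}\le\frac{\delta}{2(T+1)} .$$
The same bound holds for the initial average of $yx$. So with probability at least $1-\delta$, every round has enough examples and all $T+1$ averages are within $\kappa$ of their means.

Assume this event. Since $u\cdot\mathbf E[yx]\ge\beta\sqrt{2/\pi}>\kappa$, the initial vector has $u\cdot w>0$, and so $\|w-u\|\le\rho_0$. By Claim 2 and induction, the output has $\|w-u\|\le\rho_T\le\alpha$.

Finally, $\rho_{T-1}>\alpha$ implies $\sum_{t<T}1/\rho_t\le1/(\kappa^2\alpha)$. The total number of samples is thus $O(m/(\kappa^3\alpha))$, as claimed. $\square$

### 3.2 Proper Learning Algorithm: Theorem 1

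Suppose that we know vectors $v_{ij}$ within distance $\alpha$ of $u_{ij}$. We would like each $W_i-W_j$ to have the form $tv_{ij}+\alpha z$, with $t\ge1$ and $\|z\|\le t$. The last condition says $\sum_\ell z_\ell^2/t\le t$. We linearize each term using the identity
$$\frac{z_\ell^2}{t}=2az_\ell-a^2t+\frac{(z_\ell-at)^2}{t}, \tag{3}$$
with $a$ ranging over the grid $G=\{0,\pm\frac1d,\pm\frac2d,\dots,\pm1\}$.

**Step 1: The Linear Program.** The variables are the matrix $W$ and, separately for each pair $i<j$, a scalar $t$ and vectors $z,s\in\mathbb R^d$. The constraints for the pair are
$$
\begin{aligned}
&W_i-W_j=t\,v_{ij}+\alpha z,\qquad t\ge1,\qquad \textstyle\sum_{\ell=1}^d s_\ell\le t,\\
&s_\ell\ge2az_\ell-a^2t\qquad\text{for all }\ell\in[d],\ a\in G .
\end{aligned}
\tag{LP}
$$
There are $O(k^2d^2)$ constraints in all.

**Lemma 3** (From Directions to a Matrix). *Let $0<\alpha\le1/4$, and suppose that $\|v_{ij}-u_{ij}\|\le\alpha$ for all $i<j$. Then (LP) is feasible. In every solution, $W$ has distinct rows and $d_{\rm angle}(W,W^\star)\le5\alpha$.*

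*Proof.* For feasibility, let $W$ be a positive multiple of $W^\star$ whose row differences all have norm at least $1$. For each pair, put
$$t=\|W_i-W_j\|,\qquad z=t(u_{ij}-v_{ij})/\alpha,\qquad s_\ell=z_\ell^2/t .$$
Then $\|z\|\le t$, so the first line of (LP) holds. The second line follows from (3).

Now take any solution and any pair. The choice $a=0$ shows that every $s_\ell$ is nonnegative, so $s_\ell\le t$. The choices $a=\pm1$ then give $2|z_\ell|\le s_\ell+t\le2t$. Hence for each $\ell$ there is an $a\in G$ with $|z_\ell-at|\le t/d$, and (3) gives $z_\ell^2\le ts_\ell+t^2/d^2$. Summing over $\ell$, we get $\|z\|^2\le2t^2$. Consequently,
$$\Big\|\frac{W_i-W_j}{t}-u_{ij}\Big\|\le\|v_{ij}-u_{ij}\|+\frac{\alpha\|z\|}{t}\le3\alpha<1 .$$
By (1), $W_i-W_j$ is nonzero and its angle with $u_{ij}$ is at most $3\pi\alpha/2\le5\alpha$. $\square$

**Step 2: The Learner.** Let $\alpha\le1/4$ be the reciprocal of a positive integer.

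---
**Algorithm 2** `LearnLSF`$(\alpha,\delta)$

1. For each $i<j$, run `Direction`$(\alpha/2,\delta/k^2)$ on the examples $(x,y_{ij})$. Use the same sample of rankings for all pairs.
2. Round each coordinate of each output to the nearest multiple of $\alpha/d$. Call the resulting vectors $v_{ij}$.
3. Solve (LP) and return $W$. If (LP) is infeasible, return an arbitrary matrix.

---

*Proof of Theorem 1.* Rounding moves each vector by at most $\alpha/2$. By Lemma 2 and a union bound over the pairs, the hypothesis of Lemma 3 holds with probability at least $1-\delta$. So with this probability, Algorithm 2 achieves
$$d_{\rm angle}(W,W^\star)\le5\alpha\qquad\text{using}\qquad O\Big(\frac{d}{\alpha\beta^5}\log\frac{dk}{\alpha\beta\delta}\Big)\ \text{samples}. \tag{4}$$
Each coefficient of (LP) is a rational number with $O(\log(d/\alpha))$ bits, so the running time is polynomial by Fact 1. Finally,
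$$\mathbf E\big[\Delta_{\rm KT}(\sigma_W(x),\sigma_{W^\star}(x))\big]=\binom k2^{-1}\sum_{i<j}\frac{\theta(W_i-W_j,u_{ij})}{\pi}\le\frac{5\alpha}\pi .$$
Take $\alpha=1/\lceil4/\epsilon\rceil$. $\square$

## 4 Learning in top-$r$ Disagreement: Theorem 2

Theorem 2 follows from (4) and Lemma 1 with $\alpha=1/\lceil30kr\sqrt{\ln k}/\epsilon\rceil$. It remains to prove the lemma.

*Proof of Lemma 1.* Let $\gamma=d_{\rm angle}(W,W^\star)$. We may assume $\gamma\le1/2$, since otherwise the bound exceeds $1$. The error vectors
$$e_{ji}=\frac{W_j-W_i}{\|W_j-W_i\|}-u_{ji}$$
have norm at most $\gamma$. For each label $i$, define
$$S_i=\{u_{ji}:j\ne i\},\qquad M_i(x)=\max_{j\ne i}|e_{ji}\cdot x| .$$
Here $S_i$ is a set, so a repeated vector is counted once. For $v\in S_i$, let
$$A_{i,v}=\{x:\ \text{fewer than $r$ vectors }v'\in S_i\text{ satisfy }v'\cdot x>v\cdot x\}.$$
These sets have two properties.

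**(a)** $\sum_{v\in S_i}\Pr[x\in A_{i,v}]\le r$. Indeed, the values $v\cdot x$ for $v\in S_i$ are almost surely distinct, and then $x$ lies in at most $r$ of the sets.

**(b)** If $x\in A_{i,v}$ and $c\ge0$, then $x+cv\in A_{i,v}$. Indeed, $(v'-v)\cdot v\le0$ for unit vectors $v,v'$.

**Step 1: A Disagreement Forces a Small Coordinate.** Ignore the null set on which either matrix gives tied scores. Suppose that the two rankings first differ at position $p\le r$, where $\sigma_{W^\star}(x)$ has label $i$ and $\sigma_W(x)$ has label $j$. Then $j$ is below $i$ in the first ranking and above $i$ in the second. Thus $u_{ji}\cdot x<0<(u_{ji}+e_{ji})\cdot x$, which gives $-M_i(x)\le u_{ji}\cdot x<0$.

Among the vectors $v\in S_i$ with $v\cdot x<0$, choose one that maximizes $v\cdot x$. Any $v'\in S_i$ with a larger value has $v'\cdot x>0$, so it comes from one of the $p-1<r$ labels above $i$ in $\sigma_{W^\star}(x)$. Hence $x$ belongs to
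$$B_{i,v}=\{x\in A_{i,v}:\ -M_i(x)\le v\cdot x<0\}.$$

**Step 2: Integrating over that Coordinate.** Fix $i$ and $v\in S_i$, and drop them from the notation for $A$, $B$ and $M$. Write $x=z+sv$, where $s=v\cdot x$ is standard normal and independent of $z\perp v$.

Suppose that $x\in B$. Then $z\in A$ by (b). Since $M$ is $\gamma$-Lipschitz, we also have $|s|\le M(x)\le M(z)+|s|/2$, and so $s\in[-2M(z),0]$. The density of $s$ is at most $1/2$. Therefore, for $L=2\gamma\sqrt{\ln k}$,
$$\Pr[x\in B]\le\mathbf E\big[M(z)\,\mathbf 1\{z\in A\}\big]\le L\Pr[z\in A]+\mathbf E\,(M(z)-L)_+ .$$
For the first term, (b) gives $\Pr[x\in A]\ge\Pr[z\in A,\ s\ge0]=\frac12\Pr[z\in A]$. For the second, each $e_{ji}\cdot z$ is a centered Gaussian with standard deviation at most $\gamma$, so
$$\mathbf E\,(M(z)-L)_+\le k\gamma\,\mathbf E\big[|s|\,\mathbf 1\{|s|>2\sqrt{\ln k}\}\big]=k\gamma\sqrt{2/\pi}\;k^{-2}\le\gamma/k .$$
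We conclude that $\Pr[x\in B_{i,v}]\le2L\Pr[x\in A_{i,v}]+\gamma/k$.

**Step 3: Summing.** By Step 1 and (a), the probability of a top-$r$ disagreement is at most
$$\sum_{i=1}^k\sum_{v\in S_i}\Pr[x\in B_{i,v}]\le k(2Lr+\gamma)\le6kr\sqrt{\ln k}\;\gamma .\qquad\square$$

**Conclusion.** Averaging and one linear program suffice to learn noisy linear rankings properly, with the guarantees of [FKKT22]. Lemma 3 makes no reference to the feature distribution or the noise, so it applies whenever all pairwise directions can be estimated.

## A Ground Truth with Equal Rows

Call a pair $i<j$ *tied* if $W_i^\star=W_j^\star$. The ground truth then always places $i$ above $j$, so $\mathbf E[y_{ij}\mid x]\ge\beta$. We show how to find the tied pairs and pass them to the linear program.

Replace $\alpha$ by $\min\{\alpha,1/\lceil2/\beta\rceil\}$ and $\delta$ by $\delta/2$. The sample bound in (4) then holds, in terms of the original $\alpha$, with $\beta^6$ in place of $\beta^5$. Run the first two lines of Algorithm 2. Every $v_{ij}$ is nonzero, and with probability at least $1-\delta/2$ all untied pairs satisfy $\|v_{ij}-u_{ij}\|\le\alpha$. Assume this event, and consider
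$$\mu_{ij}=\mathbf E\big[y_{ij}\,\mathbf 1\{v_{ij}\cdot x<0\}\big].$$
A tied pair has $\mu_{ij}\ge\beta/2$. For an untied pair, (1) gives
$$q:=\Pr[v_{ij}\cdot x<0<u_{ij}\cdot x]=\frac{\theta(u_{ij},v_{ij})}{2\pi}\le\frac\alpha4\le\frac\beta8,$$
and hence $\mu_{ij}\le-\beta(\frac12-q)+q\le-\beta/4$. By Hoeffding's inequality, $O(\beta^{-2}\log(k/\delta))$ fresh examples determine the signs of all the $\mu_{ij}$ with probability at least $1-\delta/2$. This identifies the tied pairs.

For each tied pair, replace its constraints in (LP) by $W_i=W_j$. A large multiple of $W^\star$ is still feasible, and the proof of Lemma 3 still bounds the angle of every untied pair by $5\alpha$.

The rankings $\sigma_W$ and $\sigma_{W^\star}$ order every tied pair in the same way, so tied pairs contribute nothing to the KT distance. For the same reason, the pair $i,j$ found in Step 1 of Section 4 is untied. That proof therefore applies with $\gamma$, $S_i$, $M_i$ and the discarded null set defined using untied pairs only. This proves Theorems 1 and 2 for every $W^\star$.
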